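# Optimal rates of adaptive sampling for the sign of continuous functions and for swept volumes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Perrin et al. proved that adaptive sampling eventually finds the sign of a continuous function on every compact set avoiding its zero set, assumed to have measure zero. We give a new algorithm, deterministic and parameter-free, for which this convergence has an optimal rate. The dimension $m\ge2$ is fixed, and the cost is the number $n$ of exact evaluations. Under the same assumptions, all errors lie within distance $o(n^{-1/m})$ of the zero set. No faster rate holds for all such functions, and non-adaptive sampling cannot reach this one. For the distance to an arbitrary compact set minus a fixed positive margin, $O(\varepsilon^{-(m-1)/2})$ evaluations give the sign wherever the absolute value is at least $\varepsilon$. This exponent is optimal, and is half of the one given by known Lipschitz bounds. The algorithm also adapts to unknown Hölder smoothness, with a logarithmic factor that cannot be avoided in general.

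**Index Terms**—adaptive sampling, level set approximation, swept volume, convergence rate.

## I. INTRODUCING THE ALGORITHM

We want to learn the sign of a continuous function $C$ on a box $B_0\subset\mathbb R^m$, $m\ge2$, from as few evaluations as possible. After an affine change of variables, $B_0=[0,1]^m$. The set $Z=\{C=0\}$ is called the frontier. If $f_n$ is the approximation available after $n$ evaluations, we put

$$Err_n=\{x: C(x)\ne0,\ f_n(x)C(x)\le0\},\qquad d_n=\sup_{x\in Err_n}\operatorname{dist}(x,Z),$$

with $d_n=0$ when $Err_n$ is empty. The main theorem of Perrin et al. [9, Theorem VI.1] amounts to saying that, when $Z$ has measure zero, their algorithm satisfies $d_n\to0$ almost surely. It gives no rate. We obtain $d_n=o(n^{-1/m})$ under the same assumptions.

The motivating example of [9] comes from collision checking. A body sweeps a compact set $A$, and

$$C(x)=\operatorname{dist}(x,A)-\tau \tag{1}$$

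for a margin $\tau>0$. How many evaluations give the right sign on $\{|C|\ge\varepsilon\}$?

The closest quantitative work is by Bachoc, Cesari and Gerchinovitz [3], who treat functions of known smoothness, of order at most 2. Their bounds reach $\varepsilon^{-(m-1)/2}$ when the gradient is Lipschitz and the frontier is regular. The function (1) is in general not differentiable, and for it their bound has order $\varepsilon^{-(m-1)}$. The method of Croci, Haji-Ali and Powell [5] allows noise, but also relies on a known order of local approximation. We reach $\varepsilon^{-(m-1)/2}$ for every set $A$, and for a wider class of functions that need be neither smooth nor convex.

The algorithm rests on three principles:

1) **Refining by rank.** At each depth of a tree, only the boxes where $|C|$ looks smallest are split. One such tree, the *guard*, keeps the errors close to the frontier.

2) **Refining on slanted cells.** Near a nonsmooth frontier, boxes are replaced by thin parallelepipeds whose shapes are learnt from earlier samples.

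3) **Testing candidates against each other.** Several approximations are built, and a few more evaluations select a good one.

A *strategy* is a procedure that receives a budget $b$, evaluates $C$ at most $b$ times, and returns a bounded function $g$ on $B_0$. It returns $0$ if $b$ is too small for it to start. We say that $g$ is *$\varepsilon$-accurate* if

$$|g-C|\le \tfrac1{50}\max(|C|,\varepsilon)\quad\text{on }B_0. \tag{2}$$

Sections II and III define countably many strategies, which we number once and for all.

**Algorithm 1** The overall structure.

```
1: f ← 0
2: for r = 1, 2, 3, ... do
3:    Grow the guard of round r (Section II).
4:    For l = 1, ..., r, run strategy l with budget 2^(mr−l) to get g_l.
5:    Pick g among g_1, ..., g_r (Section IV).
6:    Check g on the leaves of the guard to get the new f (Section V).
7: end for
```

The function $f_n$ is the output of the last round completed within $n$ evaluations. Ties and free choices are settled by a fixed rule, as is the assignment of a point that belongs to several cells. Our results concern this algorithm, and not the one of [9]. They bound the number of evaluations only, and we make no claim about the remaining computation.

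The next four sections describe the steps. Section VI proves the rates, and Section VII proves the lower bounds.

## II. HOW TO GROW A TREE

A *box of depth $j$* is a closed dyadic cube of side $2^{-j}$ in $B_0$. Fix an order $k\ge1$. For a box $B$, let $p_B$ be the polynomial of degree less than $k$ in each variable that interpolates $C$ at the centres of the $k^m$ congruent subcubes of $B$. The *score* of $B$ is $\min_B|p_B|$.

Let $q_0,q_1,\dots$ be nonnegative integers, called quotas, of which finitely many are nonzero. The tree starts from $B_0$. For $j=0,1,\dots$, we take its $q_j$ boxes of depth $j$ with the lowest scores, or all of them if there are fewer, and split each into $2^m$ children. The result is the function equal to $p_B$ on each leaf $B$. The number of evaluations is at most

$$k^m\Big(1+2^m\sum_jq_j\Big). \tag{3}$$

Refining by rank is an idea from global optimization, due to Munos [8]. The use of one quota per depth follows Bartlett, Gabillon and Valko [4].

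We use three kinds of trees.

- The *guard* of round $r$ has $k=1$ and $q_j=\lfloor2^{mr-|j-r|}\rfloor$.
- The *flat strategy* of order $k$ has $q_j=q$ for $j<\lfloor\log_2b\rfloor$, and $q_j=0$ afterwards. Here $q$ is the largest integer for which (3) is at most $b$.
- The *geometric strategy* has an order $k$, an integer $c\ge1$ and a rational $\rho>0$. It uses $q_j=\lceil c2^{\rho j}\rceil$ for $j<J$, and $q_j=0$ afterwards. Here $J$ is the largest integer for which (3) is at most $b$.

## III. HOW TO REFINE ALONG A NONSMOOTH FRONTIER

Let $M\ge1$. We call $C$ an *$M$-envelope* if it is $M$-Lipschitz and if, for every $p$ in $U=\{|C|\le1/M\}$, there is a vector $u_p$ with $1/M\le|u_p|\le M$ such that

$$C(y)\le F_p(y):=C(p)+\langle u_p,y-p\rangle+M|y-p|^2\quad\text{for all }y\in B_0. \tag{4}$$

The property is preserved when $M$ increases, and an affine change of variables only alters $M$. The condition is one-sided, and the frontier need not be a manifold. Here are three examples.

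- **Swept volumes.** The function (1) is an $M$-envelope with $M=\max(1,2/\tau)$, for every nonempty compact $A\subset\mathbb R^m$. Indeed, let $a\in A$ be nearest to $p\in U$. Then $|p-a|\ge\tau/2$, and with $u_p=(p-a)/|p-a|$,
$$|y-a|\le\frac{|y-a|^2+|p-a|^2}{2|p-a|}=|p-a|+\langle u_p,y-p\rangle+\frac{|y-p|^2}{2|p-a|}.$$
- **Minima of smooth functions.** Suppose that $C$ is the pointwise minimum, attained everywhere, of a family of functions $F$. If each $\nabla F$ is $M$-Lipschitz, has length at most $M$, and has length at least $1/M$ wherever $|F|\le1/M$, then $C$ is an $M$-envelope.
- **Convex functions.** If $C$ is convex and Lipschitz with $\min C=-a<0$, then $-C$ is an $M$-envelope for some $M$. Indeed, subgradients have length at least $a/(2\sqrt m)$ wherever $|C|\le a/2$.

Let $\pi$ be the nearest-point projection onto $B_0$. For a parallelepiped $E$, let $2E$ be its dilate by 2 about its centre. We call $E$ a *$t$-cell* if $2E$ has diameter at most $\sqrt t$ and all its points are within distance $t$ of $B_0$. There is one *slanted strategy* for each integer $M\ge1$.

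**Algorithm 2** The slanted strategy with parameter $M$.

```
1: t ← 1/(12 M^4)
2: Take the coarsest uniform grid of cubes of diameter at most t/(50M).
   On each cube, let g be the value of C at the centre.
3: loop
4:    W ← {x in B_0 : |g(x)| ≤ 2t}
5:    Cover W by as few t-cells E as possible, subject to |g| ≤ 7t on π(2E).
6:    Cut each E into congruent pieces, dividing each edge into 3000M parts.
7:    For each piece that meets W, evaluate C at one point of W in the piece,
      and give g this value on the part of W in the piece.
8:    t ← t/2
9: end loop
```

The strategy stops and returns the current $g$ if $W$ is empty, if no finite cover exists, or if the pass would exceed the budget. Line 5 requires no evaluation of $C$.

These cells are modelled on the hierarchy of Macbeath regions of Arya, da Fonseca and Mount [2], which represents a known convex body in space $O(\varepsilon^{-(m-1)/2})$. Abdelkader et al. [1] represent a known lower envelope of smooth functions in space $O(\varepsilon^{-m/2})$, by making it concave. That transformation does not make its level sets convex. Our main geometric step, Lemma VI.3, recovers the exponent $(m-1)/2$ for these nonconvex level sets.

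## IV. HOW TO PICK A CANDIDATE

A *near-maximizer* of a bounded function $D$ is a point where $\max(D,0)$ is at least half of its supremum. Put $\delta=1/50$.

For each pair $(i,l)\in\{1,\dots,r\}^2$, we evaluate $C$ at a near-maximizer $x_{il}$ of

$$D_{il}=|g_i-g_l|-3\delta|g_i|.$$

We then let $g$ be a candidate $g_l$ for which the maximum of $|g_l-C|-\delta|C|$ over these $r^2$ points is smallest. This is a relative-error version of minimum distance selection, as in Yatracos [10].

## V. HOW TO CHECK THE SIGNS

If $C$ is merely continuous, all the candidates may be poor. We therefore let $g$ overrule the guard only on leaves that are shown to meet the frontier.

For a leaf $B$ of the guard, let $s_B=1$ if $C\ge0$ at the centre of $B$, and $s_B=-1$ otherwise. We evaluate $C$ at a near-maximizer $y_B$ of $-s_Bg$ on $B$. On $B$ we then put

$$f=\begin{cases}s_B&\text{if }s_BC(y_B)>0,\\ g&\text{otherwise.}\end{cases}$$

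## VI. CONVERGENCE RESULT

We write $u\lesssim v$ for $u\le Kv$, where $K$ depends only on $m$ and on the class parameters ($M$, or $s,\beta,L$). We call $C$ *$(s,L)$-Hölder* if, with $k=\lceil s\rceil$, its derivatives of order less than $k$ are bounded by $L$, and those of order $k-1$ are Hölder with exponent $s-k+1$ and constant $L$.

**Theorem VI.1.** *Let $C$ be continuous on $B_0$, and let $0<\varepsilon\le1$. Algorithm 1 has all of the following properties.*

1) *There is $K=K(m)$ such that $d_n\le Kn^{-1/m}$ for all $n\ge K$. If $Z$ has measure zero, then*
$$d_n=o(n^{-1/m}).$$

2) *If $C$ or $-C$ is an $M$-envelope, then $f_n$ has the right sign on $\{|C|\ge\varepsilon\}$ for all*
$$n\ge K(m,M)\,\varepsilon^{-(m-1)/2}.$$

3) *Let $s>0$ and $0\le\beta\le1$. Suppose that $C$ is $(s,L)$-Hölder and that $\operatorname{vol}\{|C|\le t\}\le Lt^\beta$ for all $t>0$. Put $\rho=m-\beta\min(s,1)$. Then $f_n$ has the right sign on $\{|C|\ge\varepsilon\}$ for all*
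$$n\ge K(m,s,\beta,L)\,\varepsilon^{-\rho/s}\log(2/\varepsilon).$$
*If $\rho$ is rational, the logarithm can be omitted.*

The powers of $\varepsilon$ in part 3 are those given by [3] for known $s\le2$. The point here is that the algorithm is told none of the parameters. For adaptation up to logarithms with noisy labels, see [7].

**Corollary VI.1.** *If $Z$ has measure zero, there is $n_0(d)=o(d^{-m})$, as $d\to0$, such that $f_n$ has the right sign on every compact set at distance at least $d$ from $Z$, for all $n\ge n_0(d)$. If $C$ or $-C$ is an $M$-envelope, in particular if $C$ is given by (1), then $\operatorname{vol}(Err_n)\lesssim n^{-2/(m-1)}$.*

The proof uses four lemmas.

**Lemma VI.1.** *The output $f$ of a round has the right sign on every leaf of the guard that does not meet $Z$. If some candidate of the round is $\varepsilon$-accurate, then $f$ also has the right sign on $\{|C|\ge\varepsilon\}$.*

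*Proof:* If a leaf $B$ misses $Z$, then $s_BC>0$ throughout $B$. Hence $f=s_B$ there, which is the right sign.

Now let $g_i$ be $\varepsilon$-accurate, and let $g=g_l$ be the selected candidate. We have $|g_i-C|\le\delta(|C|+\varepsilon)$ everywhere, so that

$$(1-\delta)(|C|+\varepsilon)\le|g_i|+\varepsilon.$$

By the selection rule, $|g_l-C|\le\delta(|C|+\varepsilon)$ at all the test points. At $x_{il}$ we therefore get

$$|g_i-g_l|\le2\delta(|C|+\varepsilon)\le3\delta(|g_i|+\varepsilon).$$

Thus $D_{il}(x_{il})\le3\delta\varepsilon$, and $D_{il}\le6\delta\varepsilon$ everywhere. It follows that, on $B_0$,

$$|g-C|\le|g_i-C|+3\delta|g_i|+6\delta\varepsilon\le8\delta(|C|+\varepsilon)\le\tfrac16(|C|+\varepsilon). \tag{5}$$

Let $x$ lie in a leaf $B$, with $|C(x)|\ge\varepsilon$. By (5), $g(x)$ has the right sign and $|g(x)|\ge2\varepsilon/3$. So an error at $x$ requires both $s_BC(y_B)>0$ and $s_BC(x)\le-\varepsilon$. The second inequality gives $-s_Bg(y_B)\ge\varepsilon/3$, because $y_B$ is a near-maximizer. The first gives $s_Bg(y_B)>-\varepsilon/6$ by (5). These are incompatible. ■

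By (5), the set $\{|g|\le\varepsilon/6\}$ contains $Z$ and is contained in $\{|C|\le\varepsilon\}$. So the bounds of parts 2 and 3 also hold for the approximation criterion of [3].

Let $N_j(y)$ be the number of boxes of depth $j$ on which $\min|C|\le y$.

**Lemma VI.2.** *Suppose that $|p_B-C|\le\omega_j$ on every box $B$ of depth $j$, and that $q_j\ge N_j(y+2\omega_j)$. Then $|C|>y$ on every leaf of depth $j$.*

*Proof:* At depth $j$, the score of a box differs from its value of $\min|C|$ by at most $\omega_j$. Suppose that a leaf has $\min|C|\le y$. Its score is at most $y+\omega_j$. Since it was not split, $q_j$ other boxes have a score at most as large. All these $q_j+1$ boxes are counted by $N_j(y+2\omega_j)$, a contradiction. ■

**Lemma VI.3.** *Let $C$ be an $M$-envelope and $0<t\le1/(12M^4)$. The set $S=\{|C|\le3t\}$ can be covered by $\lesssim t^{-(m-1)/2}$ $t$-cells $E$ such that $|C|\le6t$ on $\pi(2E)$.*

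*Proof:* Note that $S\subset U$. Let $\Sigma$ consist of the functions $\sigma_p=F_p+4t$ for $p\in U$, together with the $2m$ affine functions $y\mapsto y_i+t$ and $y\mapsto1-y_i+t$. Every $\sigma\in\Sigma$ satisfies $\sigma\ge t$ on $S$, $|\nabla\sigma|\lesssim1$ on $B_0$, and

$$\sigma(x+h)=\sigma(x)+\langle\nabla\sigma(x),h\rangle+M_\sigma|h|^2,\qquad M_\sigma\in\{0,M\}. \tag{6}$$

For $x\in S$, define a set of vectors and a norm by

$$V(x)=\Big\{\frac{\nabla\sigma(x)}{\sigma(x)}:\sigma\in\Sigma\Big\}\cup\{v:|v|\le t^{-1/2}\},\qquad \|h\|_x=\sup_{v\in V(x)}|\langle v,h\rangle|.$$

All vectors of $V(x)$ have length $\lesssim1/t$.

*Step 1: small balls for this norm stay near the frontier.* We claim that there is $\gamma=\gamma(m,M)>0$ such that, for $x\in S$ and $\|h\|_x\le\gamma$,

$$|h|\le\tfrac12\sqrt t,\qquad \operatorname{dist}(x+h,B_0)\le t,\qquad |C(\pi(x+h))|\le6t. \tag{7}$$

Take $\gamma\le1/(2\sqrt m)$ and put $y=\pi(x+h)$. Then $|y-x|\le|h|\le\gamma\sqrt t$. The affine members of $\Sigma$ give $-\gamma t\le x_i+h_i\le1+\gamma t$, so $|y-x-h|\le\gamma\sqrt m\,t$. This proves the first two inequalities.

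By (6), every $\sigma\in\Sigma$ satisfies

$$|\sigma(y)-\sigma(x)|\le\gamma\sigma(x)+|\nabla\sigma(x)|\gamma\sqrt m\,t+M\gamma^2t\lesssim\gamma\sigma(x).$$

Fix $\gamma$ so small that the left side is at most $\sigma(x)/3$. We have $y\in U$, since $|C(y)|\le3t+M\sqrt t\le1/M$. Taking $\sigma=\sigma_y$ gives $C(y)+4t\ge0$. Taking $\sigma=\sigma_x$ gives $C(y)+4t\le\sigma_x(y)\le\frac43\cdot7t$. This proves (7).

*Step 2: one unit vector for each point.* For $x\in S$, choose $v_1,\dots,v_m\in V(x)$ such that $|\det(v_1,\dots,v_m)|$ is at least half of its supremum. By Cramer's rule, every vector of $V(x)$ has coordinates of absolute value at most 2 in this basis. So the norm $|h|_x=\max_i|\langle v_i,h\rangle|$, whose balls are parallelepipeds, satisfies

$$|h|_x\le\|h\|_x\le2m|h|_x. \tag{8}$$

Let $I$ be the set of indices with $|v_i|>t^{-1/2}$. For $i\in I$, write $v_i=\nabla\sigma^i(x)/\sigma^i(x)$ with $\sigma^i\in\Sigma$. Define

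$$G_x(y)=\Lambda\,\sigma_x(y)+t\sum_{i\in I}\frac{\sigma^i(y)}{\sigma^i(x)}.$$

Its gradient at $x$ is $\Lambda u_x+\sum_{i\in I}tv_i$. Since $|u_x|\ge1/M$ and $|tv_i|\lesssim1$, we can fix $\Lambda=\Lambda(m,M)>0$ so that $1\le|\nabla G_x(x)|\lesssim1$. Let $\nu(x)$ be the unit vector along this gradient.

We have $G_x(x)\lesssim t$. Also $t/\sigma^i(x)\le1$, so the quadratic coefficient of $G_x$ is $\lesssim1$. Every term of $G_x$ is positive on $S$. Hence, for some $K_1=K_1(m,M)\ge1$ and all $x,y\in S$,

$$0\le G_x(y)\le|\nabla G_x(x)|\,\langle\nu(x),y-x\rangle+K_1(t+|y-x|^2). \tag{9}$$

In particular,

$$\langle\nu(x),y-x\rangle\ge-K_1(t+|y-x|^2). \tag{10}$$

*Step 3: dividing $S$ into few groups.* We move each point along its unit vector, in the spirit of Dudley's construction for convex bodies [6]. Put $\lambda=1/(8K_1)$ and $z(x)=x-\lambda\nu(x)$. For $x,y\in S$, write $\Delta x=y-x$, $\Delta\nu=\nu(y)-\nu(x)$ and $\Delta z=z(y)-z(x)$.

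Adding (10) for $(x,y)$ and for $(y,x)$ gives $\langle\Delta\nu,\Delta x\rangle\le2K_1(t+|\Delta x|^2)$. Therefore

$$|\Delta z|^2\ge\tfrac12|\Delta x|^2+\lambda^2|\Delta\nu|^2-\tfrac12t.$$

Inequality (10) bounds $\langle\nu(x),\Delta x\rangle$ from below. Applied to $(y,x)$, it gives the upper bound

$$\langle\nu(x),\Delta x\rangle\le K_1(t+|\Delta x|^2)+|\Delta\nu|\,|\Delta x|.$$

Finally $\langle\nu(x),\Delta\nu\rangle=-|\Delta\nu|^2/2$, because $\nu(x)$ and $\nu(y)$ are unit vectors. Together, these facts yield

$$|\Delta x|^2+|\Delta\nu|^2+|\langle\nu(x),\Delta x\rangle|+|\langle\nu(x),\Delta z\rangle|\lesssim t+|\Delta z|^2. \tag{11}$$

Let $T\subset S$ be a maximal set of points whose images under $z$ are pairwise at distance at least $\sqrt t$. For a small constant $\kappa=\kappa(m,M)$, divide the bounded set $z(T)$ into $\lesssim1$ parts of diameter at most $\kappa$. In one part, fix a point $z(x_0)$, and consider two distinct points $z(x),z(y)$. Then $t\le|\Delta z|^2\le\kappa^2$. By (11), $|\nu(x)-\nu(x_0)|\lesssim\kappa$, and so

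$$|\langle\nu(x_0),\Delta z\rangle|\lesssim|\Delta z|^2+\kappa|\Delta z|\le2\kappa|\Delta z|.$$

The implied constants in these two estimates do not depend on $\kappa$. We choose $\kappa$ so that the left side is at most $|\Delta z|/2$. The points of the part then have projections onto $\nu(x_0)^\perp$ that are at least $\sqrt t/2$ apart. These projections lie in a bounded subset of an $(m-1)$-dimensional space. Hence

$$|T|\lesssim t^{-(m-1)/2}.$$

By maximality of $T$, the groups $S_x=\{y\in S:|z(y)-z(x)|<\sqrt t\}$, for $x\in T$, cover $S$.

*Step 4: covering one group.* Let $y\in S_x$. By (11), $|y-x|\lesssim\sqrt t$ and $|\langle\nu(x),y-x\rangle|\lesssim t$. So (9) gives $G_x(y)\lesssim t$. As all terms of $G_x(y)$ are positive, we get $0<\sigma^i(y)\lesssim\sigma^i(x)$ for each $i\in I$.

By (6), this implies $|\langle v_i,y-x\rangle|\lesssim1$ for $i\in I$. The same bound holds for $i\notin I$, because then $|v_i|\le t^{-1/2}$. Thus $|y-x|_x\lesssim1$.

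This argument used only $|\Delta z|<\sqrt t$, so it also applies with $x$ and $y$ exchanged. With (8) it gives $\|x-y\|_y\lesssim1$. By (6), $\sigma(x)\lesssim\sigma(y)$ for every $\sigma\in\Sigma$. Consequently, for every $h$,

$$|\langle\nabla\sigma(y),h\rangle|\le|\langle\nabla\sigma(x),h\rangle|+2M|y-x|\,|h|\lesssim(\sigma(x)+t)\|h\|_x\lesssim\sigma(y)\|h\|_x.$$

So there is $K_2=K_2(m,M)$ such that, for all $y\in S_x$ and all $h$,

$$|y-x|_x\le K_2,\qquad \|h\|_y\le K_2|h|_x.$$

Cut the parallelepiped $\{w:|w-x|_x\le K_2\}$ into $\lesssim1$ balls of the norm $|\cdot|_x$, each of radius at most $\gamma/(3K_2)$. Keep those balls $E$ that contain a point $y\in S_x$. Every point of $2E$ then has the form $y+h$ with $\|h\|_y\le\gamma$. By (7), $E$ is a $t$-cell and $|C|\le6t$ on $\pi(2E)$. Doing this for each $x\in T$ proves the lemma. ■

**Lemma VI.4.** *Let $M$ be an integer, and let $C$ or $-C$ be an $M$-envelope. For $0<\varepsilon\le1$, Algorithm 2 returns an $\varepsilon$-accurate function for every budget $b\ge K(m,M)\varepsilon^{-(m-1)/2}$. Moreover, $\operatorname{vol}\{|C|\le t\}\lesssim t$ for all $t>0$.*

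*Proof:* Replacing $(C,g)$ by $(-C,-g)$ if necessary, assume that $C$ is the envelope. We show by induction that $g$ is $t$-accurate at the start of each pass. For the first pass, this follows from the Lipschitz bound.

If $g$ is $t$-accurate, then (2) gives

$$\{|C|\le t\}\subset W\subset\{|C|\le3t\},\qquad \{|C|\le6t\}\subset\{|g|\le7t\}\subset\{|C|\le8t\}.$$

The cover of Lemma VI.3 is thus admissible in line 5. So the pass uses $\lesssim t^{-(m-1)/2}$ cells and evaluations.

Let $E$ be a chosen cell, and let $E_0$ be its translate centred at the origin. Take $p\in W\cap E$ and $h\in E_0$. Then $p+h\in2E$. The point $y=\pi(p+h)$ satisfies $|y-p-h|\le t$ and $|y-p|\le\sqrt t$. By (4),

$$-8t\le C(y)\le3t+\langle u_p,h\rangle+2Mt.$$

Since $E_0=-E_0$, we obtain

$$|\langle u_p,h\rangle|\le13Mt\qquad(h\in E_0). \tag{12}$$

Put $R=3000M$. If $p,p'\in W$ lie in the same piece of $E$, then $p'-p\in(2/R)E_0$. By (4) and (12),

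$$C(p')-C(p)\le\frac{26Mt}R+\frac{4Mt}{R^2}\le\frac t{100}.$$

The same holds with $p$ and $p'$ exchanged. So the new $g$ is within $t/100$ of $C$ on $W$. Outside $W$ we have $|C|>t$, and therefore already $|g-C|\le|C|/50$. The new $g$ is thus $(t/2)$-accurate, which completes the induction.

If $W$ is ever empty, $g$ is $\varepsilon$-accurate for every $\varepsilon$. Otherwise, summing a geometric series shows that $t\le\varepsilon$ is reached after $\lesssim\varepsilon^{-(m-1)/2}$ evaluations. Later passes preserve $\varepsilon$-accuracy.

Finally, consider a run with unlimited budget. Each chosen cell meets $W$, by minimality of the cover. It has diameter at most $\sqrt t$, and by (12) it has width $\lesssim t$ in some direction $u_p$. Its volume is therefore $\lesssim t^{(m+1)/2}$. Summing over the cells gives $\operatorname{vol}\{|C|\le t\}\lesssim t$ for $t=2^{-i}/(12M^4)$, $i\ge0$. The bound for all $t$ follows by monotonicity and because $\operatorname{vol}(B_0)=1$. ■

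*Proof of Theorem VI.1:* The quotas of the guard sum to at most $3\cdot2^{mr}$. So growing it and checking its leaves cost $O(2^{mr})$ evaluations. The strategies use at most $2^{mr}$ evaluations, and the selection uses $r^2$. Summing over the rounds, we find $K_0=K_0(m)$ such that, for $n\ge K_0$, the last completed round $r$ exists and satisfies

$$2^{mr}\ge n/K_0. \tag{13}$$

In particular, when $n\ge K_02^{ml}$, strategy $l$ takes part in that round with a budget of at least $n/(2^lK_0)$.

*Part 1.* By Lemma VI.1, every error lies in a leaf of the guard that meets $Z$. For $j\le r$ we have $q_j\ge2^{mj}$, so all leaves have depth greater than $r$. Thus $d_n\le\sqrt m\,2^{-r}$, and (13) gives the first claim.

Suppose now that $Z$ has measure zero. Let $\omega_j$ be the largest oscillation of $C$ on a box of depth $j$. It tends to zero, and it bounds the interpolation error for $k=1$. Since $\operatorname{vol}\{|C|\le y\}\to0$ as $y\to0$,

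$$N_j(2\omega_j)\le2^{mj}\operatorname{vol}\{|C|\le3\omega_j\}=o(2^{mj}).$$

Fix an integer $a\ge1$. For large $r$ and $r<j\le r+a$, we have

$$q_j\ge2^{-(m+1)a}\,2^{mj}\ge N_j(2\omega_j).$$

By Lemma VI.2 with $y=0$, no leaf of depth at most $r+a$ meets $Z$. Hence

$$\limsup_n n^{1/m}d_n\le\sqrt m\,K_0^{1/m}2^{-a}.$$

As $a$ is arbitrary, $d_n=o(n^{-1/m})$.

*Part 2.* Apply Lemma VI.4 to the slanted strategy with parameter $\lceil M\rceil$. Its number $l$ depends only on $M$. By (13), for $n\ge K(m,M)\varepsilon^{-(m-1)/2}$ it supplies an $\varepsilon$-accurate candidate. Lemma VI.1 concludes.

*Part 3.* Take $k=\lceil s\rceil$. Interpolation reproduces the Taylor polynomials of degree $k-1$, and its operator norm for the uniform norm does not depend on the box. So $|p_B-C|\le\omega_j:=K'2^{-sj}$ at depth $j$, with $K'=K'(m,s,L)$. The oscillation of $C$ on such a box is $\lesssim2^{-j\min(s,1)}$. The volume assumption therefore gives

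$$N_j(52\omega_j)\le c\,2^{\rho j}$$

for an integer $c=c(m,s,\beta,L)$.

Let $H\ge0$ be the least integer with $50\omega_H\le\varepsilon$, so that $2^H\lesssim\varepsilon^{-1/s}$. Suppose that $q_j\ge c2^{\rho j}$ for all $j<H$. By Lemma VI.2, $|C|>50\omega_j$ on each leaf of depth $j<H$. On all other leaves the interpolation error is at most $\varepsilon/50$. The tree then returns an $\varepsilon$-accurate function.

For large $b$, the flat strategy has quotas of order $b/\log b$ at all depths below $\lfloor\log_2b\rfloor$. Since $\rho\ge1$, it meets the condition for all $b\ge K\varepsilon^{-\rho/s}\log(2/\varepsilon)$. If $\rho$ is rational, the geometric strategy $(k,c,\rho)$ meets it for all $b\ge K\varepsilon^{-\rho/s}$. We conclude as in part 2. ■

*Proof of Corollary VI.1:* The first statement restates $d_n=o(n^{-1/m})$. For the second, part 2 places $Err_n$ inside $\{|C|\le Kn^{-2/(m-1)}\}$ once $n$ exceeds a constant, and Lemma VI.4 bounds the volume of this set. ■

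## VII. OPTIMALITY RESULT

Each part of Theorem VI.1 has a matching lower bound, in the following sense. An algorithm is *non-adaptive* if its sample points do not depend on $C$.

**Theorem VII.1.** *Consider any algorithm, possibly randomized.*

1) *Let $\alpha_n>0$ tend to zero. There is an infinitely differentiable $C$, whose frontier has measure zero, such that with probability at least $1/4$ we have $d_n\ge\alpha_nn^{-1/m}$ for infinitely many $n$. If the algorithm is non-adaptive, this holds with $\alpha_n$ replaced by some positive constant.*

2) *Let $0<\varepsilon\le\tau\le1/2$ and $n\le\frac12(16\varepsilon)^{-(m-1)/2}$. For some function of the form (1), $Err_n$ meets $\{|C|\ge\varepsilon\}$ with probability at least $1/4$.*

3) *For almost every $s\in(0,1)$, there is $c>0$ with the following property. For arbitrarily small $\varepsilon$, there are $n\ge c\,\varepsilon^{-(m-s)/s}\log(1/\varepsilon)$ and a function $C$ for which $Err_n$ meets $\{|C|\ge\varepsilon\}$ with probability at least $1/4$. This $C$ satisfies the assumptions of Theorem VI.1, part 3, with $\beta=1$ and $L=m+11$.*

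We use the classical device of hiding a local perturbation, as in [3].

**Lemma VII.1.** *Let $U_1,\dots,U_P$ be disjoint Borel sets. Let $C_i^+$ and $C_i^-$ be functions that equal $C_0$ outside $U_i$ and satisfy $\pm C_i^\pm(x_i)>0$ at some point $x_i$. Suppose that, on input $C_0$, the expected number of the first $n$ samples that fall in $\bigcup_iU_i$ is at most $P/2$. If $i$ and the sign are drawn uniformly, then on input $C_i^\pm$ we have $x_i\in Err_n$ with probability at least $1/4$.*

*Proof:* With probability at least $1/2$, the run on $C_0$ puts none of its first $n$ samples in $U_i$. With the same random choices, the runs on $C_i^+$ and $C_i^-$ then give the same $f_n$. It is wrong at $x_i$ for at least one of the two signs. ■

*Proof of Theorem VII.1:*

*Part 1.* We will choose a point $a\in[0,1)$ and, for all large $i$, increasing times $n_i$ and powers of two $h_i\le2^{-i}$. The $i$-th *slab* is $\{x\in B_0:2^{-i}<x_1-a<2^{1-i}\}$. It contains $P_i=2^{-i}h_i^{-m}$ disjoint open cubes of side $h_i$. We need the expected number of the first $n_i$ samples in this slab to be at most $P_i/2$, whatever the input.

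For a general algorithm, take $a=0$ and choose $n_i$ with $\alpha_{n_i}\le2^{-i-4}$. Let $h_i$ be the largest power of two not exceeding $2^{-i}n_i^{-1/m}$. Then $P_i\ge2n_i$ and $h_i/8\ge\alpha_{n_i}n_i^{-1/m}$.

For a non-adaptive algorithm, let $\mu_n$ be the expected empirical distribution of the first coordinates of the first $n$ samples. A subsequence converges weakly to some $\mu$. Choose $a\in(0,1)$ where the distribution function of $\mu$ has a finite derivative. Then $\mu([a,a+2^{1-i}])<K2^{-i}$ for some $K\ge1$ and all large $i$. These intervals are closed, so we can choose increasing $n_i\ge2^{mi}$ with $\mu_{n_i}([a,a+2^{1-i}])\le K2^{-i}$. Let $h_i$ be the largest power of two not exceeding $(2Kn_i)^{-1/m}$. The requirement holds, and $h_in_i^{1/m}$ is bounded below.

In both cases, draw independently for each $i$ the centre $c_i$ of a uniformly chosen cube of slab $i$, and a fair bit $\xi_i\in\{0,1\}$. Let $\varphi$ be smooth and supported in $\{|x|\le1/4\}$, with $\varphi>1/2$ for $|x|<1/8$ and $\varphi<1/2$ for $|x|>1/8$. Put

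$$C(x)=\eta(x_1)\Big(1-2\sum_i\xi_i\,\varphi\big((x-c_i)/h_i\big)\Big).$$

Here $\eta=\sum_l\eta_l\chi_l$ and $\eta(a)=0$, where $(\chi_l)$ is a locally finite smooth partition of unity on $\mathbb R\setminus\{a\}$ with compact supports. Each support meets finitely many slabs. So we can choose $\eta_l>0$ such that, for every outcome of the draw, the $l$-th term of $C$ has all derivatives of order at most $l$ bounded by $2^{-l}$.

Then $C$ is infinitely differentiable. Its frontier consists of a hyperplane section and countably many spheres, so it has measure zero. Also $\operatorname{dist}(c_i,Z)\ge h_i/8$.

Condition on the draws in all slabs but the $i$-th. Lemma VII.1, with $C_0$ the function having $\xi_i=0$, shows that $c_i\in Err_{n_i}$ with probability at least $1/4$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. By Fubini's theorem, the same is true for some fixed outcome of the draw. Each event gives $d_{n_i}\ge h_i/8$.

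*Part 2.* Write $x=(x',x_m)$. Let $A_0=[0,1]^{m-1}\times\{0\}$, so that $C_0(x)=x_m-\tau$. For $w\in[0,1]^{m-1}$, let $C_w^+=C_0$, and let $C_w^-$ be the function (1) for $A_0\cup\{(w,2\varepsilon)\}$. On $B_0$ we have

$$|x-(w,2\varepsilon)|^2-x_m^2\ge|x'-w|^2-4\varepsilon.$$

So $C_w^-=C_0$ outside the cylinder $\{|x'-w|<2\sqrt\varepsilon\}$. At the point $(w,\tau+\varepsilon)$ we have $C_w^\pm=\pm\varepsilon$. A grid of points $w$ with spacing $4\sqrt\varepsilon$ gives at least $(16\varepsilon)^{-(m-1)/2}$ disjoint cylinders, and Lemma VII.1 applies.

*Part 3.* Run the algorithm on $C_0(x)=x_1$, and use the slabs of part 1 with $a=0$. Put $\theta=s/(m-s)\in(0,1)$. It suffices to prove the claim for almost every $\theta$.

For an integer $Q\ge1$ and large $n$, let $\ell=\log_2(Qn/\log_2n)$. Call a slab *heavy* if the expected number of the first $n$ samples in it exceeds $2^{\ell-m-1}$. At most $2^{m+1}(\log_2n)/Q$ slabs are heavy.

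Assign to $\theta$ the slab $i=\lceil\theta\ell\rceil$. Each slab corresponds to an interval of values of $\theta$ of length $1/\ell$. So for large $n$, the values of $\theta$ with a heavy slab form a set of measure at most $2^{m+2}/Q$. By Fatou's lemma, the same bound holds for the set of $\theta$ whose slab is heavy for all large $n$. Letting $Q$ grow, we find that almost every $\theta$ admits some $Q$ and infinitely many $n$ for which its slab is not heavy.

For such an $n$, put $\varepsilon=2^{-i}$ and $h=2^{-\lfloor i/s\rfloor}$. Then $\varepsilon^{1/s}\le h\le\min(\varepsilon,2\varepsilon^{1/s})$. The number of disjoint open cubes of side $h$ in the slab is

$$P=\varepsilon h^{-m}\ge2^{i/\theta-m}\ge2^{\ell-m}.$$

For the cube with centre $w$, put $C_w^+=C_0$ and

$$C_w^-(x)=x_1-4\varepsilon\max\big(0,\,1-2\|x-w\|_\infty/h\big).$$

Then $\pm C_w^\pm(w)\ge\varepsilon$. These functions are bounded by 2, and their $s$-Hölder constants are at most $1+8\varepsilon h^{-s}\le9$.

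Inside the cube, along each ray from $w$, the derivative of $C_w^-$ with respect to $\|x-w\|_\infty$ is at least 7. Integrating in polar coordinates for this norm, the cube contributes at most $mt$ to $\operatorname{vol}\{|C_w^-|\le t\}$. The rest of $B_0$ contributes at most $t$. So the functions satisfy the required assumptions, and Lemma VII.1 gives the probability of error.

Finally, $i\le\theta\ell+1\le2\log_2n$ for large $n$, so that

$$n=\frac{2^\ell\log_2n}{Q}\ge\frac{2^{-1/\theta}}{2Q}\,\varepsilon^{-(m-s)/s}\log_2(1/\varepsilon).$$

Since $\varepsilon\to0$ as $n\to\infty$, the proof is complete. ■
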